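# Computational Limits of Robust Direct Preference Optimization under Preference Label-Flip Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Xu and Lai recently bounded how far $K$ flipped labels can move trimmed log-linear Direct Preference Optimization (DPO) from clean DPO. Their explicit gradient bound uses only the norms of the feature differences. We determine how far it can be improved in polynomial time. Let $\Delta$ be the best bound in terms of those norms, which we compute exactly, and let $\mathrm{OPT}$ be the gradient deviation of the best defense for the given features. For independent labels with means in a known convex set, we give an efficient defense with deviation $\tilde O(\sqrt{\Delta\cdot\mathrm{OPT}})$. Our main result is that the exponent $1/2$ is optimal under the planted clique conjecture. We construct well-conditioned Bradley–Terry datasets on which ignoring the right $K$ labels reduces the deviation by a factor of nearly $K^{1/4}$, yet no efficient defense improves on undefended DPO by even one percent. This holds for gradient, parameter and policy deviation. Finally, at every constant flip rate below $1/2$, it is NP-hard to come within any polynomial factor of the best policy guarantee for an observed dataset.

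## 1 Introduction

DPO trains a policy directly on pairwise preferences (Rafailov et al., 2023). For log-linear policies, reversing one preference shifts the gradient by a fixed vector (Yang et al., 2026a). Yang et al. (2026b) call the length of this vector the pair's impact score, and they remove or downweight the $K$ pairs with the largest scores. They prove that the resulting gradient is within $O(K/N)$ of the clean gradient on $N$ pairs, and they derive parameter and policy guarantees from this.

However, scores ignore directions. A set of $K$ unit shifts can have a sum of length $K$ or of length $\sqrt K$. A defense that finds the aligned sets could therefore do polynomially better than any bound in terms of scores. This paper asks how much of that improvement an efficient defense can obtain.

On a logarithmic scale, the answer is one half. A polynomial-time defense reaches the geometric mean of the score bound and the optimum. Going further would detect planted cliques below the square-root threshold. The lower bound applies to every efficient training procedure, including those that inspect labels, change the loss, or regularize.

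The example behind the lower bound divides a graph into three parts. Two of the three blocks of edges define the features, and the third supplies the observed labels. A planted clique then creates both a hidden set of aligned pairs and an admissible attack on that set. Correcting any fixed fraction of the attack reveals the clique.

**Main contributions:**
(1) We find the exact best gradient bound in terms of scores (Proposition 3.1).
(2) We give an efficient defense that reaches the geometric mean of this bound and the optimum over all defenses (Theorem 3.2).
(3) We prove a matching lower bound under the planted clique conjecture, on data where undefended DPO is asymptotically the best efficient defense (Theorem 3.3 and Corollary 3.4).
(4) We prove polynomial-factor NP-hardness for policy deviation at constant flip rates (Theorem 3.5).

**Additional related work:** Appendix A compares these results with earlier hardness results and credits the ideas we use.

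## 2 Problem Formulation

### 2.1 Log-linear DPO with Soft Labels

We use the model of Yang et al. (2026b) with $\beta=1$ and $\theta_{\rm ref}=0$. Pair $i$ has feature difference $v_i\in\mathbb R^d$, score $s_i=\|v_i\|\le2$, and label $y_i\in\{\pm1\}$. Let $V$ have rows $v_i^\top$, and let $s_{(1)}\ge\dots\ge s_{(N)}$ be the sorted scores. Unmarked norms are Euclidean or spectral, and $\mathbb B_R$ is the ball of radius $R$ around $0$.

With $\ell(z)=\log(1+e^{-z})$, the DPO objective $\frac1N\sum_i\ell(y_i\langle v_i,\theta\rangle)$ equals
$$F_y(\theta)=\Phi(\theta)-\frac{\langle V^\top y,\theta\rangle}{2N},\qquad \Phi(\theta)=\frac1N\sum_i\log\Big(2\cosh\frac{\langle v_i,\theta\rangle}2\Big).$$
This formula also defines $F_y$ for soft labels $y\in[-1,1]^N$. Every $F_y$ is convex and $1$-smooth, and
$$\nabla F_y-\nabla F_{y'}=\frac1{2N}V^\top(y'-y).\tag{1}$$
We write $\theta_t(y)$ for gradient descent on $F_y$, started at $0$ with a fixed step size $\eta\in(0,1]$.

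### 2.2 Budgeted Attacks and General Defenses

The attacker replaces $y$ by any $\tilde y$ within Hamming distance $K$, where $1\le K\le N/2$. A *defense* $\mathcal R$ maps $(V,\tilde y,K)$ to a differentiable objective $H$, with gradient-descent iterates $\hat\theta_t$. The three criteria of Yang et al. (2026b) are
$$e_g(\mathcal R,y)=\max_{\tilde y}\sup_{\theta\in\mathbb B_R}\|\nabla H(\theta)-\nabla F_y(\theta)\|,\qquad e_\theta(\mathcal R,y)=\max_{\tilde y}\sup_{t\ge1}\|\hat\theta_t-\theta_t(y)\|,$$
$$e_\pi(\mathcal R,y)=\max_{\tilde y}\sup_{t\ge1}\mathrm{KL}\big(\hat\theta_t\,\|\,\theta_t(y)\big).$$
Here $\mathrm{KL}$ is the divergence between the two policies, averaged over prompts. The undefended rule $\mathrm{DPO}$ takes $H=F_{\tilde y}$.

Two labelings within distance $2K$ can produce the same observation. For such $y,y'$, identity (1) gives
$$\|V^\top(y-y')\|\le2N\big(e_g(\mathcal R,y)+e_g(\mathcal R,y')\big).\tag{2}$$

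A defense is *efficient* if $\nabla H(0)$ and $\hat\theta_t$ can be computed, possibly with randomness, in time polynomial in $t$ and the input length. Our lower bounds use only these outputs. Real numbers are computed to polynomially many bits.

### 2.3 Label Models and Hardness Assumption

Let $P_m$ be the law of independent labels with mean vector $m$. For a nonempty compact set $\mathcal M\subseteq[-\frac12,\frac12]^N$ known to the defender, define
$$\mathrm{Risk}(\mathcal R)=\sup_{m\in\mathcal M}\big(\mathbb E_{y\sim P_m}\,e_g(\mathcal R,y)^2\big)^{1/2},\qquad \mathrm{OPT}=\inf_{\mathcal R}\mathrm{Risk}(\mathcal R).$$
The infimum includes inefficient defenses. For unit scores, three examples are
$$\{0\},\qquad\{V\theta/2:\|\theta\|\le1\},\qquad\{\tanh(V\theta/2):\|\theta\|\le1\}.\tag{3}$$
These are fair labels, the linear preference model, and the Bradley–Terry model. The first two sets are convex, and all three contain $0$.

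**Assumption 2.1 (Planted clique conjecture).** Fix $\alpha<1/2$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(3n,\frac12)$ from the same graph with a clique planted on $\lfloor n^\alpha\rfloor$ uniformly random vertices.

Below, "with high probability" means with probability $1-o(1)$.

## 3 Methods and Lower Bounds

Supporting lemmas are stated in Appendix B, and all proofs are in Appendix C.

### 3.1 The Best Bound in Terms of Scores

Define
$$\Delta=\frac1{2N}\sum_{j\le2K}s_{(j)}.$$

**Proposition 3.1 (Exact score bound).** Training on the soft labels $\hat y_i=\tilde y_i\min\{1,s_{(2K)}/s_i\}$ gives $e_g\le\Delta$ for every $V$ and $y$. If the $v_i$ are parallel, every defense has $\max_ye_g\ge\Delta$.

Pairs with $s_i=0$ keep their labels. The Trim-$K$ bound of Yang et al. (2026b) is
$$\bar\Delta_G=\frac{Ks_{(K+1)}+\sum_{j\le K}s_{(j)}}N+\frac{Ks_{(K+1)}}{N-K},$$
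which lies in $[2\Delta,8\Delta]$. An improvement by more than a constant must therefore use the directions of the features or the law of the labels.

### 3.2 An Efficient Defense at the Geometric Mean

Let $\mathcal M$ be convex, and put $\mathrm{osc}(g)=\max_{m,m'\in\mathcal M}\langle g,m-m'\rangle$. Fix any $m^0\in\mathcal M$. The defense $\mathcal R_{\rm LP}$ estimates the clean sum $V^\top y$ along each feature direction and then repairs the labels to match.

1. For each $j$ with $s_j>0$, set $f_j=Vv_j/s_j$. Find a split $f_j=b_j+g_j$ that minimizes $K\|b_j\|_\infty+\mathrm{osc}(g_j)+\|g_j\|$ within a factor of two.
2. Compute $t_j=\langle b_j,\tilde y\rangle+\langle g_j,m^0\rangle$.
3. Minimize $\max_j|t_j-\langle f_j,\hat y\rangle|$ over $\hat y\in[-1,1]^N$ with $\|\hat y-\tilde y\|_1\le2K$. Train on $F_{\hat y}$.

Step 3 is a linear program. Step 1 is a convex program, solvable in polynomial time when $\mathcal M$ is an explicit polytope or a linear image of a ball.

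**Theorem 3.2 (Geometric-mean guarantee).** For every $V$, $K$ and convex $\mathcal M$,
$$\mathrm{Risk}(\mathcal R_{\rm LP})\le10\big(2+\sqrt{2\log2N}\big)^{1/2}\sqrt{\Delta\cdot\mathrm{OPT}}.$$
If all scores are equal, this is $O\big((K\log N)^{1/4}\big)\cdot\mathrm{OPT}$.

### 3.3 A Matching Lower Bound for Efficient Defenses

Fix $\gamma\in(0,\frac14)$, and put $\alpha=1/(2+4\gamma)$ and $\kappa=\lfloor n^\alpha\rfloor$. Draw the planted graph of Assumption 2.1. Write $a_{pq}=1$ for an edge and $a_{pq}=-1$ otherwise. Divide the vertices into fixed parts $I_1,I_2,I_3$ of size $n$.

The dataset has one preference pair for each $(p,q)\in I_1\times I_2$, with
$$v_{pq}=\frac1{\sqrt n}\big(a_{pl}\,a_{ql}\big)_{l\in I_3},\qquad N=n^2,\quad d=n,\quad K=\kappa^2.$$
Each pair is a prompt with two responses, whose features are $\pm v_{pq}/2$. Policy divergence is averaged over these prompts. Set
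$$\mu=\frac1{4n},\qquad \Gamma=\frac{(\kappa/3)^{5/2}}{2N\sqrt n}=\Theta\Big(\frac{K^{3/4-\gamma}}N\Big).$$

We compare efficient defenses with an exhaustive analogue of trimming. Let $\mathcal W$ be the set of vectors in $[-1,1]^N$ with at most $K$ nonzero entries. The defense $\mathcal R^*$ chooses a set $Z$ of at most $K$ pairs that minimizes $\max_{w\in\mathcal W}\|\sum_{i\notin Z}w_iv_i\|$. It replaces the labels in $Z$ by $0$ and runs DPO.

**Theorem 3.3 (No efficient defense improves on DPO).** Let the clean labels $y$ be fair and independent of $V$. With high probability:

(a) All scores equal $1$, and $\|\nabla^2\Phi-\mu I\|=o(\mu)$ throughout $\mathbb B_6$. The iterates of clean DPO, and of $\mathrm{DPO}$ and $\mathcal R^*$ under every attack, stay in $\mathbb B_5$.

(b) We have
$$e_g(\mathrm{DPO},y)=(1+o(1))\Gamma,\qquad e_g(\mathcal R^*,y)=O(\sqrt K/N).$$
For both rules, $e_\theta=(1+o(1))\,e_g/\mu$ and $e_\pi=(1+o(1))\,e_g^2/(2\mu)$.

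Under Assumption 2.1, for every efficient defense $\mathcal R$ and fixed $\delta\in(0,1)$, with high probability:

(c) $e_*(\mathcal R,y)\ge(1-\delta)\,e_*(\mathrm{DPO},y)$ for each $*\in\{g,\theta,\pi\}$.

Thus $\mathcal R^*$ gains a factor of order $K^{1/4-\gamma}$ in gradient and parameter deviation, and $K^{1/2-2\gamma}$ in policy deviation, while efficient defenses gain nothing. Part (a) shows that the bounded-region assumption of Yang et al. (2026b) holds with constant radius and condition number $1+o(1)$.

**Corollary 3.4 (The exponent is optimal).** Let $\mathcal M$ be any model in (3), and let $\mathcal R$ be efficient. Under Assumption 2.1, with high probability over $V$, we have $\Delta=K/N$, $\mathrm{OPT}=\Theta(\sqrt K/N)$, and
$$\mathrm{Risk}(\mathcal R)=\Omega\big(\Delta^{1/2-2\gamma}\,\mathrm{OPT}^{1/2+2\gamma}\big)=\Omega(K^{1/4-\gamma})\cdot\mathrm{OPT}.$$
For worst-case clean labels and fixed $\delta>0$, with high probability,
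$$\max_ye_g(\mathrm{DPO},y)=(2+o(1))\Gamma,\quad \max_ye_g(\mathcal R^*,y)\le(1+o(1))\Gamma,\quad \max_ye_g(\mathcal R,y)\ge(2-\delta)\Gamma.$$

Since $\gamma$ is arbitrarily small, both the exponent $1/2$ and the exponent $1/4$ of $K$ in Theorem 3.2 are optimal.

### 3.4 Policy Deviation at Constant Flip Rates

The preceding example has $K/N\to0$. Our last result treats constant flip rates and assumes only $\mathrm P\ne\mathrm{NP}$. Define the *policy guarantee* of an objective on observed labels $\tilde y$ as
$$\max_y\sup_{t\ge1}\mathrm{KL}\big(\hat\theta_t\,\|\,\theta_t(y)\big),$$
where $y$ ranges over the labelings within distance $K$ of $\tilde y$.

**Theorem 3.5 (NP-hardness for policy deviation).** Fix a rational $\epsilon\in(0,\frac12)$ and an integer $p\ge1$. Consider inputs with $K=\lfloor\epsilon N\rfloor$ on which some objective has policy guarantee at most $1$. If an efficient deterministic defense has policy guarantee at most $N^p$ on all such inputs, then $\mathrm P=\mathrm{NP}$. This holds with a single two-response evaluation prompt, and with all clean iterates in a ball of polynomial radius.

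## 4 Conclusion

For convex label models, efficient defenses can move the score bound halfway to the optimum on a logarithmic scale. Under the planted clique conjecture they cannot in general go further, and they may be unable to improve on undefended DPO at all.

These results have two limits. First, the Bradley–Terry model with an unknown parameter is not convex, so for that model we prove only the lower bound. Second, the deviations in Theorem 3.3 are smaller than the sampling error of clean DPO. That theorem concerns deviation from clean training, the criterion of Yang et al. (2026b), and does not bound the error in estimating a population parameter.

## References

- S. Arora, L. Babai, J. Stern, Z. Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*.
- Q. Berthet, P. Rigollet (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.
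- M. Brennan, G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- S. O. Chan, D. Papailiopoulos, A. Rubinstein (2015). On the worst-case approximability of sparse PCA. arXiv:1507.05950.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- S. Foucart, H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- A. Frieze, R. Kannan (2008). A new approach to the planted clique problem. *FSTTCS*.
- S. Hopkins, J. Li (2019). How hard is robust mean estimation? arXiv:1903.07870.
- D. Johnson, F. Preparata (1978). The densest hemisphere problem. *Theoretical Computer Science*.
- A. Juditsky, A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*.
- E. Mitchell (2023). A note on DPO with noisy preferences and relationship to IPO.
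- R. Rafailov et al. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- M. Rudelson, R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *CPAM*.
- R. Tang, Y. Han, A. Zhang (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- T. Wang, Q. Berthet, Y. Plan (2016). Average-case hardness of RIP certification. arXiv:1605.09646.
- C. Yang, W. Xu, L. Lai (2026a). Efficient preference poisoning attack on offline RLHF. arXiv:2605.02495.
- C. Yang, W. Xu, L. Lai (2026b). Robust direct preference optimization under preference label-flip attacks. arXiv:2610.24945.

## Appendix A Introduction: Additional Related Work

### A.1 Hardness of Attacks, Certificates and Estimation

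Yang et al. (2026a) note that deciding whether a targeted flip attack is feasible is NP-hard. That statement concerns the attacker and does not limit defenses.

The closest work on the defender's side is Hopkins and Li (2019). They derive hardness of certifying that small subsets have short sums from the small-set expansion hypothesis. They derive hardness of robust mean estimation from a strengthened form of that hypothesis. Brennan and Bresler (2020) prove gaps for robust sparse estimation from variants of planted clique. The adversaries in these works may replace feature vectors. Ours changes only labels, and the defender knows every feature.

Planted clique reductions for sparse PCA and restricted isometry were given by Berthet and Rigollet (2013) and Wang et al. (2016). Tang et al. (2026) obtain nearly $\sqrt k$ hardness for the $k$-sparse spectral norm. Their hard instances are centered adjacency matrices, which are not Gram matrices. Chan et al. (2015) explain why squaring the adjacency matrix gives only weak gaps. Theorem 3.3 needs a polynomial gap for actual feature vectors, a single small set responsible for that gap, and attacked labels that do not expose the set.

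### A.2 Sources of the Techniques

The oriented features in our reduction are fibres of the triangle parity tensor of Frieze and Kannan (2008). We analyze them with the restricted isometry theorem for sampled Fourier systems (Rudelson and Vershynin, 2008).

The defense $\mathcal R_{\rm LP}$ combines affine estimation of linear functionals (Donoho, 1994) with a polyhedral estimate (Juditsky and Nemirovski, 2020). Testing along Gram-matrix columns follows the sparse PCA algorithm of Chan et al. (2015). Soft labels for DPO appear in Mitchell (2023). Inequality (2) is the standard two-point argument of optimal recovery. Theorem 3.5 builds on the classical encoding of satisfiability by halfspace disagreements (Johnson and Preparata, 1978; Arora et al., 1997).

## Appendix B Methods: Supporting Lemmas

**Lemma B.1 (Lower bounds on OPT).** Let $Q=\sum_{j\le K}s_{(j)}^2$. Then $\sqrt Q\le3.3N\,\mathrm{OPT}$. If $\mathcal M$ is convex, then $\|V^\top u\|\le25N\,\mathrm{OPT}$ for every $u$ in
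$$\mathcal U=\{u:\|u\|_1\le K\}\cap\big(\mathcal M-\mathcal M+\{w:\|w\|\le1\}\big).$$

The next lemma is quoted from Foucart and Rauhut (2013, Theorem 12.31), specialized to Walsh characters.

**Lemma B.2 (Restricted isometry).** Let $\Psi$ be the $r\times D$ matrix obtained by evaluating $D$ distinct Walsh characters at $r$ independent uniform points of a Boolean cube. There is an absolute constant $c_0$ such that, if $r\ge c_0s\log^4D$, then with probability at least $1-D^{-\log^3D}$ every $s$-sparse $w$ satisfies $\|\Psi w\|^2\le2r\|w\|^2$.

The remaining lemmas concern the construction of Section 3.3. Let $C_k$ be the part of the clique in $I_k$. Put $S=C_1\times C_2$ and $h=\mathbf 1_{C_3}/\sqrt n$. Let $V_Z$ consist of the rows indexed by $Z$.

**Lemma B.3 (Feature geometry).** With high probability, $|C_k|=(1+o(1))\kappa/3$ for each $k$, and:

(i) $\big\|V^\top w-\big(\sum_{i\in S}w_i\big)h\big\|=O(\sqrt K)$ uniformly over $w\in\mathcal W$.

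(ii) $\|V_Z\|^2\le1+O\big(|Z|\sqrt{\log n/n}\big)$ uniformly over sets $Z$.

(iii) $\|V^\top V-nI\|=o(n)$, and $\|\nabla^2\Phi-\mu I\|=o(\mu)$ uniformly on $\mathbb B_6$.

**Lemma B.4 (Trajectories and policies).** For fair $y$, the following holds with high probability, uniformly over $t$ and over soft labels $y'$ with $\|y'-y\|_1\le4K$. We have $\theta_t(y')\in\mathbb B_5$ and, with $b=\nabla F_y-\nabla F_{y'}$,
$$\theta_t(y')-\theta_t(y)=\big(1-(1-\eta\mu)^t\big)\frac b\mu+o\Big(\frac{\|b\|}\mu\Big).\tag{4}$$
Moreover, for $\theta\in\mathbb B_5$ and any $\theta'$,
$$\mathrm{KL}(\theta'\,\|\,\theta)\ge(1-o(1))\frac\mu2\min\{\|\theta'-\theta\|,1\}^2,\tag{5}$$
with equality up to a factor $1+o(1)$ when $\|\theta'-\theta\|\le1$.

## Appendix C Methods: Proofs of Theoretical Results

### C.1 Proof of Lemma B.1

Fix a defense with risk $\rho$, and write $e(y)=e_g(\mathcal R,y)$.

Draw $y\sim P_m$ for some $m\in\mathcal M$, and obtain $y'$ by resampling the $K$ labels with the largest scores. Since $|m_i|\le\frac12$, we have $\mathbb E\|V^\top(y-y')\|^2\ge\frac32Q$. By (2), $\sqrt{3Q/2}\le4N\rho$. Hence $\sqrt Q\le3.3N\rho$.

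Now write $u\in\mathcal U$ as $u=m^2-m^1+w$, with $m^1,m^2\in\mathcal M$ and $\|w\|\le1$. Then $|u_i|\le2$. Put $\bar m=(m^1+m^2)/2\in\mathcal M$ and
$$m'=m^1+u/2=\bar m+w/2\in[-1,1]^N.$$
Couple $y\sim P_{m^1}$ and $y'\sim P_{m'}$ independently across coordinates, so that $y_i\ne y_i'$ with probability $|u_i|/4$. By Markov's inequality, the event $E$ that they differ in at most $K$ places has probability at least $3/4$.

The likelihood ratio of $P_{m'}$ to $P_{\bar m}$ has second moment
$$\prod_i\Big(1+\frac{w_i^2/4}{1-\bar m_i^2}\Big)\le \exp(1/3).$$
So $\mathbb E\,e(y')\le1.2\rho$ by Cauchy–Schwarz.

The vector $X=V^\top(y'-y)$ has mean $V^\top u/2$, and $\mathbb E\|X-\mathbb EX\|^2\le\sum_i|u_i|s_i^2\le2Q$. Applying (2) on $E$ gives
$$\tfrac38\|V^\top u\|\le\mathbb E\big[\|X\|\mathbf 1_E\big]+\mathbb E\|X-\mathbb EX\|\le4.4N\rho+4.7N\rho.$$
Thus $\|V^\top u\|\le25N\rho$. Take the infimum over defenses. ∎

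### C.2 Proof of Lemma B.3

The sizes $|C_k|$ are hypergeometric and concentrate around $\kappa/3$. Condition on a clique with such sizes.

**(i)** In Lemma B.2, take $s=\lfloor r/(c_0\log^4D)\rfloor$, assuming $s\ge1$. Sort the entries of an arbitrary $w$ by decreasing magnitude and divide them into blocks of size $s$. Each block after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. Therefore
$$\|\Psi w\|\le\sqrt{2r}\big(\|w\|+\|w\|_1/\sqrt s\big)=O\big(\sqrt r\,\|w\|+\|w\|_1\log^2D\big).\tag{6}$$

Let $w\in\mathcal W$, and consider $\sqrt n\,\big(V^\top w-(\sum_Sw_i)h\big)$. We bound its coordinates in two groups.

For $l\notin C_3$, the coordinate is $\sum_{p,q}w_{pq}a_{pl}a_{ql}$. The vectors $(a_{pl})_{p\in I_1\cup I_2}$ are uniform and independent across these $l$, and the $n^2$ products are distinct characters. By (6), this group has norm $O(\sqrt{nK}+K\log^2n)$.

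For $l\in C_3$, the terms with $(p,q)\in S$ cancel against $h$. Every other product is a character of the uniform bits $a_{pl}$ with $p\in(I_1\cup I_2)\setminus(C_1\cup C_2)$. Each character arises from at most $\kappa$ pairs. Merging equal characters gives coefficients $w'$ with $\|w'\|_1\le K$ and $\|w'\|^2\le\kappa K$. There are $\Theta(n^2)$ characters and $\Theta(\kappa)$ independent rows. By (6), this group has norm $O(\kappa\sqrt K+K\log^2n)$.

Since $K\le n^{2\alpha}$ with $\alpha<\frac12$, both bounds are $O(\sqrt{nK})$.

**(ii)** For distinct pairs $i,j$, the number $n\langle v_i,v_j\rangle$ is a sum of at most $n$ independent fair signs and at most $\kappa$ further signs. Hoeffding's inequality and a union bound give $|\langle v_i,v_j\rangle|=O(\sqrt{\log n/n})$ for all $i\ne j$. Apply Gershgorin's theorem to $V_ZV_Z^\top$.

**(iii)** Let $B=(a_{ql})_{q\in I_2,l\in I_3}$, $W=B^\top B/n$, and $D_p=\mathrm{diag}(a_{pl})_{l\in I_3}$. Then
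$$V^\top V=\sum_{p\in I_1}D_pWD_p.$$
An $n\times n$ matrix of independent signs has norm $O(\sqrt n)$ with high probability. Planting changes this norm by at most $2\kappa$, so $\|W\|=O(1)$.

Given $W$, the terms with $p\notin C_1$ are independent and have mean $I$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) implies that a sum of at most $n$ independent centered symmetric $n\times n$ matrices, each of norm at most $L$, has norm above $t$ with probability at most $2n\exp(-t^2/(8nL^2))$. The terms with $p\in C_1$ contribute $O(\kappa)$. Hence $\|V^\top V-nI\|=O(\sqrt{n\log n})$.

Finally, with $z_i=\langle v_i,\theta\rangle$,
$$\nabla^2\Phi(\theta)=\frac1N\sum_i\ell''(z_i)v_iv_i^\top,\qquad 0<\ell''\le\ell''(0)=\tfrac14.$$
For $\theta\in\mathbb B_6$ we have $\sum_iz_i^2=O(n)$. Thus $Z=\{i:|z_i|>n^{-1/8}\}$ has size $O(n^{5/4})$, and (ii) gives $\|V_Z\|^2=o(n)$. Outside $Z$, $\ell''(z_i)=\frac14-o(1)$. So the Hessian is within $o(\mu)$ of $V^\top V/(4N)$, and hence of $\mu I$. ∎

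### C.3 Proof of Lemma B.4

Work on the event of Lemma B.3. The variable $\|V^\top y\|^2$ has mean $N$ and variance at most $2\|V^\top V\|_F^2=O(n^3)$. Hence $\|V^\top y\|=(1+o(1))n$ with high probability. Since $K=o(n)$, every admissible $y'$ has $\|\nabla F_{y'}(0)\|=(2+o(1))\mu$.

By Lemma B.3(iii), $\langle\nabla F_{y'}(\theta),\theta\rangle>0$ whenever $\|\theta\|=2.5$. So $F_{y'}$ has a minimizer in $\mathbb B_{2.5}$. Gradient descent with $\eta\le1$ on a convex $1$-smooth function never increases the distance to a minimizer. The iterates therefore stay in $\mathbb B_5$.

Let $x_t=\theta_t(y')-\theta_t(y)$. Integrating the Hessian between the two iterates gives
$$x_{t+1}=(1-\eta\mu)x_t+\eta b+\eta\mu E_tx_t,\qquad\|E_t\|\le\zeta=o(1).$$
By induction, $\|x_t\|\le\|b\|/((1-\zeta)\mu)$. On unrolling the recursion, the terms containing $E_t$ contribute at most $\zeta\|b\|/((1-\zeta)\mu)$. This proves (4).

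The function $\Phi$ is the average log-partition function of the prompts. So for a unit vector $x$ and $r\ge0$,
$$\mathrm{KL}(\theta+rx\,\|\,\theta)=\int_0^r s\;x^\top\nabla^2\Phi(\theta+sx)\,x\;ds.$$
The integrand is nonnegative, and it equals $(1+o(1))\mu s$ for $s\le1$. This proves (5) and the claim of equality. ∎

### C.4 Proof of Proposition 3.1

Put $t=s_{(2K)}$. For an unflipped pair, $|y_i-\hat y_i|s_i=(s_i-t)_+$. For a flipped pair, this quantity is at most $(s_i-t)_++2t$. Summing gives
$$\|V^\top(y-\hat y)\|\le\sum_{j\le2K}(s_{(j)}-t)+2Kt=2N\Delta.$$
The upper bound follows from (1).

For parallel features, choose $y$ so that all $y_iv_i$ point the same way. Let $y'$ reverse the $2K$ pairs with the largest scores. Then $\|V^\top(y-y')\|=4N\Delta$, and (2) gives the lower bound. ∎

### C.5 Proof of Theorem 3.2

The two convex sets defining $\mathcal U$ both contain $0$ in their interiors. The support function of their intersection is therefore
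$$\max_{u\in\mathcal U}\langle f,u\rangle=\min_{f=b+g}\big[K\|b\|_\infty+\mathrm{osc}(g)+\|g\|\big].$$
Since $\langle f_j,u\rangle\le\|V^\top u\|$, Lemma B.1 shows that each split in Step 1 has cost at most $J=50N\,\mathrm{OPT}$.

Let $y\sim P_m$ with $m\in\mathcal M$. Under every attack,
$$\max_j|t_j-\langle f_j,y\rangle|\le\xi:=\max_j\big[2K\|b_j\|_\infty+\mathrm{osc}(g_j)+|\langle g_j,y-m\rangle|\big].$$
The variable $\xi$ does not depend on the attack. Each $\langle g_j,y-m\rangle$ is sub-Gaussian with parameter $\|g_j\|\le J$. Hence $\mathbb E\xi\le(2+\sqrt{2\log2N})J$.

The clean labeling is feasible in Step 3. So $w=y-\hat y$ satisfies $|\langle f_j,w\rangle|\le2\xi$ for all $j$. It also satisfies $\|w\|_\infty\le2$ and $\|w\|_1\le4K$. Therefore
$$\|V^\top w\|^2=\sum_{j:s_j>0}w_js_j\langle f_j,w\rangle\le2\xi\cdot2\sum_{j\le2K}s_{(j)}=8N\Delta\xi.$$
By (1), $e_g^2\le2\Delta\xi/N$. Taking expectations proves the first claim.

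If all scores equal $s$, then $\Delta=Ks/N\le3.3\sqrt K\,\mathrm{OPT}$ by Lemma B.1. This gives the second claim. ∎

### C.6 Proof of Theorem 3.3

**Parts (a) and (b).** Part (a) follows from Lemmas B.3 and B.4, because both rules train on soft labels within $\ell_1$ distance $3K$ of $y$.

Note that $|S|\le K$, $|S|\|h\|=(2+o(1))N\Gamma$, and $\sqrt K=o(N\Gamma)$. With high probability, each sign occurs $(\frac12+o(1))|S|$ times on $S$. Lemma B.3(i) then gives
$$e_g(\mathrm{DPO},y)=\frac1N\max_{|A|\le K}\Big\|\sum_{i\in A}y_iv_i\Big\|=(1+o(1))\Gamma.$$

The set $S$ is a candidate in the definition of $\mathcal R^*$. By Lemma B.3(i), the chosen set $Z$ therefore has $\max_{w\in\mathcal W}\|\sum_{i\notin Z}w_iv_i\|=O(\sqrt K)$. For every $y$, it follows that
$$e_g(\mathcal R^*,y)\le\frac1{2N}\Big\|\sum_{i\in Z}y_iv_i\Big\|+O\Big(\frac{\sqrt K}N\Big)\le\frac{\|h\|}{2N}\Big|\sum_{i\in Z\cap S}y_i\Big|+O\Big(\frac{\sqrt K}N\Big).\tag{7}$$
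The set $Z\cap S$ is independent of $y$, and $\|h\|=o(1)$. By Chebyshev's inequality, (7) is $O(\sqrt K/N)$ with high probability.

The formulas for $e_\theta$ and $e_\pi$ follow from Lemma B.4, since $\Gamma/\mu=O(K/n)=o(1)$.

**Part (c): the attack.** Couple $y$ with the graph by setting $y_{pq}=a_{pq}$ outside $S$ and drawing fresh fair signs on $S$. The features use no edges between $I_1$ and $I_2$. So $y$ is fair and independent of $V$ and the clique, as required.

Flip the set $A=\{i\in S:y_i=-1\}$, which has size at most $K$. The observed labels are then $\tilde y_{pq}=a_{pq}$ for all pairs. Thus the defender's entire input can be computed from the graph without knowing the clique. With $\bar h=h/\|h\|$, Lemma B.3(i) gives
$$b:=\nabla F_y-\nabla F_{\tilde y}=\frac1N\sum_{i\in A}v_i=\Gamma\bar h+o(\Gamma).$$

**Part (c): extracting a direction.** Run $\mathcal R$ on this input. With $T=n^2$, compute
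$$c_1=\nabla H(0)-\nabla F_{\tilde y}(0),\qquad c_2=\mu\big(\theta_T(\tilde y)-\hat\theta_T\big).$$
By definition, $\|c_1-b\|\le e_g(\mathcal R,y)$. Since $(1-\eta\mu)^T=o(1)$, equation (4) gives $\|c_2-b\|\le\mu\,e_\theta(\mathcal R,y)+o(\Gamma)$. If (c) fails for $\pi$, then (5) gives $e_\theta(\mathcal R,y)\le(\sqrt{1-\delta}+o(1))\Gamma/\mu$.

Suppose that (c) fails for some criterion and that the preceding high-probability events hold. Then, for large $n$, some $c\in\{c_1,c_2\}$ satisfies
$$\|c-\Gamma\bar h\|\le(1-\delta/3)\Gamma.$$
The angle between $c$ and $\bar h$ is therefore acute, with sine at most $1-\delta/3$. So $\bar c=c/\|c\|$ has $\langle\bar c,\bar h\rangle\ge\tau:=\sqrt{\delta/3}$.

**Part (c): detecting the clique.** Let $U=\{l\in I_3:\bar c_l\ge\tau/(2\sqrt\kappa)\}$. Then $|U|\le4\kappa/\tau^2$. We have $\sum_{l\in C_3}\bar c_l\ge\tau\sqrt{|C_3|}$, and the indices outside $U$ contribute at most $\tau\sqrt{|C_3|}/2$. By Cauchy–Schwarz,
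$$|U\cap C_3|\ge\tau^2|C_3|/4\ge\tau^2\kappa/16.$$

Put $r=\lceil3\log_2(3n)\rceil$. For large $n$, a uniform $r$-subset of $U$ lies in the clique with probability at least $(\tau^4/128)^r=n^{-O(1)}$. Our test samples polynomially many such subsets for each of $c_1,c_2$. It accepts if some subset has at least $r$ common neighbors. On planted graphs, it accepts with probability at least $\Pr[\text{(c) fails}]-o(1)$.

Acceptance exhibits a complete bipartite subgraph with $r$ vertices on each side. The graph $G(3n,\frac12)$ contains one with probability at most $(3n)^{2r}2^{-r^2}=o(1)$. Assumption 2.1 therefore forces $\Pr[\text{(c) fails}]=o(1)$. ∎

### C.7 Proof of Corollary 3.4

All scores equal $1$, so $\Delta=K/N$. Lemma B.1 gives $\mathrm{OPT}=\Omega(\sqrt K/N)$.

For each $m$ in a model from (3), there is $\theta\in\mathbb B_1$ with $|m_i|\le|\langle v_i,\theta\rangle|$ for all $i$. For the set $Z$ chosen by $\mathcal R^*$, Lemma B.3(ii) gives
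$$\Big\|\sum_{i\in Z}m_iv_i\Big\|\le\|V_Z\|^2=o(\sqrt K).$$
Hence $\mathbb E\|\sum_{i\in Z}y_iv_i\|^2\le K+o(K)$. The first inequality in (7) now gives $\mathrm{OPT}=O(\sqrt K/N)$.

Each model contains fair labels. By Theorem 3.3 and Markov's inequality, with high probability over $V$, the conditional probability that $e_g(\mathcal R,y)\ge\Gamma/2$ is at least $1/2$. So $\mathrm{Risk}(\mathcal R)=\Omega(\Gamma)$, which is the stated bound.

For worst-case labels, the first two claims follow from Lemma B.3(i) and (7). For the third, repeat the proof of part (c) with $y=-1$ throughout $S$, using only $c_1$. The defender's input is unchanged, and now $b=2\Gamma\bar h+o(\Gamma)$. ∎

### C.8 Proof of Theorem 3.5

Let $\varphi$ be a satisfiable formula on $n$ variables with three literals per clause, allowing repeated literals. We use the defense to choose a value of the first variable that extends to a satisfying assignment. Substituting and repeating then solves 3SAT. If both values extend, either answer is correct. So assume that every satisfying assignment $a\in\{\pm1\}^n$ has $a_1=b$.

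**Test vectors.** Fix an integer $q$ with $(q-1)/(2q)>\epsilon$. We first construct a polynomial-size multiset $\mathcal G\subset\mathbb Z^n$ such that, for every $x$,
$$|\langle g,x\rangle|\ge\|x\|/4\quad\text{for all but at most a }1/q\text{ fraction of }g\in\mathcal G.\tag{8}$$
Choose a constant $r$ with $(13/16)^r\le1/(2q)$. Let $\mathcal G$ consist of all sums $\sum_{k\le r}t_kg^k$, where $t_k\in\{1,\dots,2q\}$ and each $g^k$ ranges over an explicit polynomial-size four-wise independent space of sign vectors.

By the Paley–Zygmund inequality, $|\langle g^k,x\rangle|\ge\|x\|/2$ with probability at least $3/16$. So this holds for some $k$, except with probability at most $1/(2q)$. For that $k$, given all other choices, at most one value of $t_k$ makes $|\langle g,x\rangle|<\|x\|/4$. This proves (8).

**The dataset.** Write $(x_0,x)=\varsigma\theta\in\mathbb R\times\mathbb R^n$, where the inverse-polynomial scale $\varsigma$ makes all scores at most $2$. Every observed label is $+1$. We specify each pair by its logit, a linear form that we call a row.

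- *Variable rows:* $x_j-x_0$ and $-x_j-x_0$, for each $j\ge1$.
- *Constraint rows:* $n+1$ copies of each form $2x_0\pm x_j$, and $n+1$ copies of $2x_0+l_1+l_2+l_3$ for each clause. Literals are written as $\pm x_j$.
- *Budget rows:* one group for each $g\in\mathcal G$ and $k\in\{1,\dots,q\}$. With $w=\lambda10^k\langle g,x\rangle$, the group has $q+1$ copies of each of $x_0\pm w$ and $q-1$ copies of each of $-2x_0\pm w$. The inverse-polynomial number $\lambda\le1$ ensures that $|w|\le\frac12$ when $\|x\|_\infty\le\frac32$.
- *Drift rows:* two copies of $\omega x_0$ and one of $-\omega x_0$, with $\omega$ chosen below.

Let $D$ be $2(q-1)$ times the number of groups, and set $K=D+n$. Each group has $4q$ rows. Replicate the collection of groups polynomially many times, until $K$ exceeds $\epsilon$ times the total number of rows. Then add zero rows until $K=\lfloor\epsilon N\rfloor$.

Put $\Lambda=48N/\lambda$ and $\nu=1/(10\Lambda)$. The evaluation prompt has logit $\nu x_1$. Choose an inverse-polynomial $\omega$ with
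$$\nu\big(0.1/\omega-N\big)\ge2N^p+2.\tag{9}$$
In particular, $0.1/\omega\ge\Lambda$.

**Large parameters violate at least $D$ budget rows.** Call a row *violated* if its value is below $-N$. Suppose $\|(x_0,x)\|_\infty\ge\Lambda$. Any group with $|w|\ge3\max\{|x_0|,4N\}$ has at least $2q$ violated rows. There are three cases.

- If $|x_0|<4N$, then $\|x\|\ge\Lambda$. By (8), at least a $1-1/q$ fraction of the groups have $|w|\ge12N$.
- If $x_0\le-4N$, then groups with $|w|\le|x_0|/2$ have $2(q+1)$ violated rows. For each $g$, at most one $k$ has $|x_0|/2<|w|<3|x_0|$.
- If $x_0\ge4N$, then groups with $|w|\le\frac32x_0$ have at least $2(q-1)$ violated rows. The other groups have at least $2q$.

In every case the average number per group is at least $2(q-1)$, as claimed.

**Large clean iterates encode satisfying assignments.** Let $y$ be within distance $K$ of the observed labels. Its iterates satisfy $NF_y\le NF_y(0)<N$. Since $\ell(z)>-z$, every row violated at an iterate must have clean label $-1$. So at most $K$ rows are violated.

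Consider an iterate with $\|(x_0,x)\|_\infty\ge\Lambda$. At most $n$ of its violated rows lie outside the budget rows, so no constraint row is violated. Thus $|x_j|\le2x_0+N$ for all $j$, which forces $x_0>4N$.

Each variable now has at least one violated variable row, and hence exactly one. This gives $|x_j|\ge x_0-N$. A clause falsified by $\mathrm{sign}(x)$ would have row value at most $3N-x_0<-N$. So $\mathrm{sign}(x)$ satisfies $\varphi$, and
$$bx_1\ge x_0-N>0.\tag{10}$$
All $K$ flips are accounted for, so the drift rows are not violated. Hence $x_0\le N/\omega$.

It follows that every clean iterate has $\|(x_0,x)\|_\infty\le3N/\omega$, and that
$$-0.1\le b\nu x_1\le z_{\max}:=3\nu N/\omega.$$

**Some objective has policy guarantee below $1$.** Choose $\theta^\circ$ with $b\nu x_1=z_{\max}$, and take $H(\theta)=\|\theta-\theta^\circ\|^2/(2\eta)$. Then $\hat\theta_t=\theta^\circ$ for all $t\ge1$. This policy gives response $-b$ no more probability than any clean policy does. Its divergence from each clean policy is therefore at most $\log(1+e^{0.1})<1$.

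**A guarantee of $N^p$ reveals $b$.** Let $a$ satisfy $\varphi$. At the point $(1,\frac32a)$, all variable, constraint and budget rows have magnitude at least $\frac12$, and exactly $K$ of them are negative. Let $y$ have label $-1$ on exactly those $K$ rows.

Let $G$ be $NF_y$ minus the constant loss of the zero rows. The drift rows contribute $f(\omega x_0)$ to $G$, where $f(s)=2\ell(s)+\ell(-s)$. Let $u$ be the parameter with $\varsigma u=\frac{\log2}\omega(1,\frac32a)$. Then
$$G(u)\le\log6.75+N2^{-1/(2\omega)}<1.92.$$
The standard bound for convex smooth gradient descent gives $G(\theta_T(y))\le G(u)+N\|u\|^2/(2\eta T)$. The right side is at most $2$ for an explicit polynomial $T$, which does not depend on $a$.

By convexity, $f(s)\ge3\log2-s/2$. So $\theta_T(y)$ has $\omega x_0\ge0.1$. By (9) and (10), its evaluation logit $z=b\nu x_1$ is at least $2N^p+2$.

Any policy that gives response $-b$ probability at least $\frac12$ has divergence at least $z/2-\log2>N^p$ from this clean policy. The evaluation logit of $\hat\theta_T$ must therefore have sign $b$, and this sign is computable in polynomial time. ∎
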